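# The Exact Tolerance That Makes the Constrained $\epsilon_t$-Greedy Strategy Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained $\epsilon_t$-greedy strategy when the best feasible arm meets a constraint with equality. Contrary to an earlier claim, the probability of playing that arm can then tend to zero, and we find its exact, distribution-free asymptotics. We also determine which vanishing tolerances $\delta_t$ in the feasibility test restore asymptotic optimality. Among tolerances above the iterated-logarithm scale, they are exactly those with $\sum_t (\epsilon_t/m_t)(\delta_t\sqrt{m_t})^{\theta}=\infty$. Here $m_t$ is the expected number of exploratory plays of an arm, and $\theta$ is the Brownian exit exponent of the cone formed by the active constraints. For $\epsilon_t=\min\{1,k/t\}$, the tolerance $(\ln t)^{-1/2}(\ln\ln t)^{-\gamma}$ works if and only if $\gamma\le 1/\theta$.

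## I. Introduction

In a constrained multi-armed bandit problem, a player selects one arm $I_t$ from a finite set $A$ in each round $t\ge1$. A play of $a$ returns a reward in $[0,1]$ with unknown mean $\mu_a$, and a vector of costs in $[0,1]^J$ with unknown mean $C_a$. Different plays are independent, and the plays of one arm are identically distributed. The components of a single play may be dependent. Throughout, inequalities between vectors are coordinatewise, a scalar also stands for the corresponding constant vector, and $|z|$ is the maximum norm of a vector $z$.

Given a vector $C$, the feasible set $A_f=\{a: C_a\le C\}$ is assumed nonempty. The *optimal* arms are those in $A_f^*=\arg\max_{a\in A_f}\mu_a$. Following Chang [1], who adapts a notion of Robbins [2], we call a strategy *asymptotically optimal* if $\Pr\{I_t\in A_f^*\}\to1$.

Chang extended the $\epsilon_t$-greedy strategy of Auer *et al.* [3] to this model with $J=1$. The greedy choice is restricted to the arms whose average observed cost is at most $C$. He proved asymptotic optimality when the reward means are distinct and no arm has $C_a=C$. The concluding remark of [1] leaves the rate in the equality case open, but argues from the law of large numbers that optimality persists.

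That argument fails, because an average that converges to $C$ need not stay below $C$. Moreover, an arm collects samples quickly while it looks feasible and slowly while it does not, so it looks infeasible most of the time. The natural repair is to compare the averages with $C+\delta_t$, where $\delta_t\to0$. We ask how fast $\delta_t$ may vanish.

Theorem 3.1 answers this with a series test, in which the distributions enter only through the correlations of the active costs. Theorem 3.2 treats the original strategy, $\delta_t\equiv0$, and gives the exact rate at which it abandons the optimal arm.

The closest work we know is by Haupt and Narayanan [4], on a form of the "hot stove effect" of Denrell and March [5]. They show that unconstrained $\epsilon_t$-greedy abandons a noisy arm in favor of a deterministic arm with the same mean, if the noise is symmetric and either continuous or Rademacher. Their theorem gives no rate. Their two-arm process is, up to tie-breaking, a special case of ours. Theorem 3.2 removes the symmetry and continuity assumptions for bounded noise and supplies the rate and its constant. Its proof starts from their idea of looking at the last crossing of the threshold.

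Earlier remedies are sufficient conditions. A fixed tolerance, as in [6], [7], gives up exact feasibility. Optimistic strategies [4], [8], [9] give each arm its own confidence width, of order $\sqrt{(\ln t)/n}$ after $n$ plays. We know of no earlier necessary and sufficient condition on a vanishing tolerance.

Two of our lemmas have classical antecedents. Lemma 3.2(i) is a version, for a random walk with drift, of an estimate of Meyre and Werner [10] on the time Brownian motion spends in a cone. Lemma 3.3 is a time-inverted cone version of one half of Hirsch's test [11]. The main new difficulty is that the tolerance in force at a given sample depends on the whole earlier path. We handle this with a moment recursion based on Lemma 3.2(ii).

## II. Algorithm

Let $T_a(t)$ be the number of plays of $a$ in the first $t$ rounds. Let $\bar X_{a,n}$ and $\bar Y_{a,n}$ be the averages of its first $n$ rewards and cost vectors.

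**The constrained $\epsilon_t$-greedy strategy with tolerance**

1. **Initialization:** Fix nonincreasing sequences $\epsilon_t\in(0,1]$ and $\delta_t\ge0$, both tending to zero, with $\sum_t\epsilon_t=\infty$.
2. **Loop:** In round $t=1,2,\dots$, form the set of *admitted* arms
$$A_t=\{a: T_a(t-1)\ge1,\ \bar Y_{a,T_a(t-1)}\le C+\delta_t\}.$$
   - **Random Selection** (probability $\epsilon_t$): play a uniformly chosen arm of $A$.
   - **Greedy Selection** (otherwise): play an arm of $A_t$ with the largest $\bar X_{a,T_a(t-1)}$, breaking ties in a fixed order. If $A_t=\emptyset$, play a uniformly chosen arm of $A$.

The strategy of [1] is the case $J=1$, $\delta_t\equiv0$. We regard the sample sequence of each arm and the strategy's coin tosses as drawn independently in advance.

A play made by Random Selection is called *exploratory*. Let $R_a(t)$ count the exploratory plays of $a$ in the first $t$ rounds, and put
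$$p_t=\epsilon_t/|A|,\qquad m_t=\sum_{s\le t}p_s=E[R_a(t)].$$
Then $R_a(t)/m_t\to1$ almost surely. Also, $m_t/t$ is nonincreasing, tends to zero, and is at least $p_t$.

## III. Convergence

Let $\Delta$ be the smallest positive number among $1$, the reward gaps $|\mu_a-\mu_b|$ and the cost gaps $|C_a^i-C^i|$. Let $\tau$ be the first round from which on $\delta_t\le\Delta/2$, every arm has been played, and every current average is at distance less than $\Delta/2$ from its mean. It is almost surely finite.

Constraint $i$ is *active* for a feasible arm $a$ if $C_a^i=C^i$ and the $i$th cost of $a$ is not constant. In rounds $t\ge\tau$:

- no infeasible arm is admitted;
- a feasible arm can be excluded only by an active constraint;
- if some optimal arm is admitted, Greedy Selection plays an optimal arm.

Hence the strategy is asymptotically optimal whenever some optimal arm has no active constraint.

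From now on, $a^*$ is an optimal arm with $r\ge1$ active constraints, and we write $T_*$ and $R_*$ for its counts. Let $S_n\in\mathbb R^r$ be the sum of its first $n$ centered active costs. We assume that the covariance matrix $\Sigma$ of $S_1$ is nonsingular, which is automatic for $r=1$. The letter $K$ denotes a finite positive constant that may depend on the problem and may change from line to line.

Let $W$ be a Brownian motion with covariance $\Sigma$. By the known asymptotics of Brownian motion killed on leaving a cone ([12]; see also [13, Lemma 18]), there is an *exit exponent* $\theta$ such that
$$
\begin{aligned}
\Pr\{W_v\le x\ \forall v\le1\}&\le Kx^\theta &&(x>0),\\
\Pr\{W_v\le x\ \forall v\le1,\ |W_1|\le1\}&\ge x^\theta/K &&(0<x\le1).
\end{aligned}\tag{1}
$$
For $r=1$ we have $\theta=1$. For $r$ uncorrelated costs, $\theta=r$. For two costs with correlation $\rho$, $\theta=\pi/\arccos(-\rho)$. Adding coordinates cannot decrease $\theta$, so $\theta>1$ whenever $r\ge2$.

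We call the problem *critical* if $a^*$ is the only optimal arm and some arm $b$ has $C_b<C$. Without such an arm, the rule for $A_t=\emptyset$ may supply additional exploration.

**Theorem 3.1.** *Let*
$$\Theta=\sum_{t\ge1}\frac{p_t}{m_t}\bigl(\delta_t\sqrt{m_t}\bigr)^{\theta}.$$

*(a) Suppose that $\Theta=\infty$ and*
$$\delta_t\sqrt{t/\ln\ln t}\to\infty.\tag{2}$$
*Then almost surely all but finitely many greedy selections are optimal. In particular, the strategy is asymptotically optimal.*

*(b) Suppose that $\Theta<\infty$ and the problem is critical. Then there is an event $\Omega$ of positive probability with $\sup_tE[(T_*(t)/m_t)^{1/4};\Omega]<\infty$. Consequently*
$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}\Pr\{I_s=a^*\}\le1-\Pr(\Omega)<1,$$
*and the strategy is not asymptotically optimal.*

The series can diverge although $\delta_t\sqrt{m_t}\to0$. Thus the tolerance may be negligible compared with the standard error that exploration guarantees.

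The intuition is that one long run of admissions suffices, since afterwards the arm has too many samples to be excluded again. Each time $m_t$ quadruples, such a run starts with probability of order $(\delta_t\sqrt{m_t})^\theta$. Part (b) says that when these probabilities are summable, the optimal arm may never be played more than the order of times that exploration alone provides.

We need three lemmas. They use the following weak forms of the strong approximation theorem for bounded random vectors [14], [15]. There is a coupling with $|S_n-W_n|=O(n^{1/3})$ almost surely, and for each $n$ there is a coupling with
$$\Pr\Bigl\{\sup_{v\le n}|S_{\lfloor v\rfloor}-W_v|>n^{1/3}\Bigr\}\le Kn^{-\theta}.\tag{3}$$

**Lemma 3.1.** *If $n\ge1$, $x\ge n^{1/3}$ and $0\le d\le n^{-1/2}$, then*
$$\Pr\{S_l\le x+dl\ \ \forall l\le n\}\le K(x/\sqrt n)^\theta .$$

*Proof.* For $x>0$ let $\phi(x)=\Pr\{W_v\le x+2v\ \forall v\ge0\}$, which is positive. The Markov property at time $x^2$, time inversion, scaling and (1) give
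$$\Pr\{W_1\le-1\}\,\phi(x)\le\Pr\{W_v\le2v\ \forall v\ge x^2\}=\Pr\{W_v\le2x\ \forall v\le1\}\le Kx^\theta .$$
The Markov property at time $1$ then gives
$$\Pr\{W_v\le x+v\ \forall v\le1\}\le\phi(x)/\phi(1)\le Kx^\theta .$$
Outside the event in (3), the event of the lemma implies $W_v\le2x+v/\sqrt n$ for all $v\le n$. Scaling completes the proof. ∎

**Lemma 3.2.** *Let $M$ and $n\le M^{3/2}$ be positive integers. Let $0\le d\le n^{-1/2}$, $y\ge1$, and $z\in\mathbb R^r$ with $z\ge-y\sqrt M$. Let $G$ be the event that $z+S_l-dl\not\le0$ for at most $M$ indices $l\in\{1,\dots,n\}$.*

*(i) We have $\Pr(G)\le Ky^{\theta}(M/n)^{\theta/2}$.*

*(ii) If $z\not\le0$, then $\Pr(G)\le Ky^{\theta-1/2}(M/n)^{\theta/2}$.*

*Proof.* (i) We may assume $n\ge8M$ and, by monotonicity, $z=-y\sqrt M$. Put $Q_l=z+S_l-dl$, $n'=\lfloor n/2\rfloor$ and $x_k=2^k\sqrt M$. Let $\hat Q$ be the largest coordinate of $Q_0,\dots,Q_{n'}$. By Lemma 3.1, $\Pr\{\hat Q\le x_1\}$ satisfies the required bound.

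Fix $k\ge1$. Let $\kappa$ be the minimum of $n'$ and the first $l$ with $Q_l\not\le x_k$, and put
$$\Gamma=\max_{l\le M}|Q_{\kappa+l}-Q_\kappa|.$$
Delete the $M$ steps following $\kappa$. By the strong Markov property, the remaining steps form a walk $Q'$ that has the law of $Q$ and is independent of $\Gamma$. The law of $\Gamma$ does not depend on $k$. Since $dM\le\sqrt M$, Hoeffding's maximal inequality bounds each moment of $\Gamma/\sqrt M$ by a constant.

On $G\cap\{x_k<\hat Q\le x_{k+1}\}$, one of $Q_\kappa,\dots,Q_{\kappa+M}$ is at most $0$. Hence $\Gamma\ge x_k$, and $Q'_l\le x_{k+1}+\Gamma\le3\Gamma$ for all $l\le n'-M$. Since $n'-M\ge n/4$, Lemma 3.1 bounds the probability of this event by
$$K\,E\Bigl[\bigl((3\Gamma+y\sqrt M)/\sqrt n\bigr)^\theta;\ \Gamma\ge x_k\Bigr].$$
At most $\Gamma/\sqrt M$ values of $k$ satisfy $\Gamma\ge x_k$, so summing over $k$ proves (i).

(ii) Say that $z^1>0$. For $n_1\le n$, let $G_1(n_1)$ be the event that the first coordinate of $z+S_l-dl$ is positive for at most $M$ indices $l\in\{1,\dots,n_1\}$. It contains $G$. Part (i) in dimension one gives $\Pr(G_1(n_1))\le K\sqrt{M/n_1}$.

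If $n\le4y^2M$, take $n_1=n$. The claim follows because $(n/M)^{(\theta-1)/2}\le(2y)^{\theta-1}$.

Otherwise take $n_1=\lceil y^2M\rceil\le n/2$, so that $\Pr(G_1(n_1))\le K/y$. At time $n_1$ the walk is at least $-y'\sqrt M$, where
$$y'=y+(|S_{n_1}|+\sqrt{n_1})/\sqrt M,\qquad E[(y')^{2\theta}]\le Ky^{2\theta}.$$
Apply (i) to the remaining $n-n_1$ steps and use the Cauchy–Schwarz inequality:
$$\Pr(G)\le K(M/n)^{\theta/2}E[(y')^\theta;G_1(n_1)]\le Ky^{\theta-1/2}(M/n)^{\theta/2}.\qquad∎$$

**Lemma 3.3.** *Let $d_j\ge0$ and $\sum_j(2^jd_j)^\theta=\infty$. Almost surely, there are infinitely many $j$ such that $S_n\le d_jn$ for all $n\ge4^{j-2}$.*

*Proof.* Keep only the indices $j\ge2$ with $2^jd_j\ge j^{-2}$. The series still diverges. Put $x_j=\min\{1,2^jd_j/8\}$ and $v_j=4^{2-j}$. For the Brownian motion $\tilde W_v=vW_{1/v}$, define
$$E_j=\{\tilde W_v\le x_j\sqrt{v_j}\ \ \forall v\le v_j,\ \ |\tilde W_{v_j}|\le\sqrt{v_j}\}.$$
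By (1), $\Pr(E_j)\ge x_j^\theta/K$, so $\sum_j\Pr(E_j)=\infty$. For $i<j$, the Markov property at $v_j$ and (1) give
$$\Pr(E_i\cap E_j)\le K\Pr(E_j)(x_i+2^{i-j})^\theta\le K\Pr(E_j)\bigl(\Pr(E_i)+2^{i-j}\bigr).$$
The Kochen–Stone lemma [16] states that, when $\sum_j\Pr(E_j)=\infty$, infinitely many $E_j$ occur with probability at least
$$\limsup_{N}\ \Bigl(\sum_{j\le N}\Pr(E_j)\Bigr)^2\Big/\sum_{i,j\le N}\Pr(E_i\cap E_j).$$
This is positive here. By Blumenthal's zero–one law, the probability is one.

On $E_j$ we have $W_n/n\le d_j/2$ for all $n\ge4^{j-2}$. For these $n$, the almost sure coupling gives $|S_n-W_n|/n=O(2^{-4j/3})=o(d_j)$. ∎

*Proof of Theorem 3.1.* Let $t_j=\min\{t:m_t\ge4^j\}$. For $t_j\le t<t_{j+1}$ we have $4^j\le m_t<4^{j+1}$, and the sum of $p_t$ over these rounds is within $1$ of $3\cdot4^j$. Since $\delta_t$ is nonincreasing,
$$\Theta=\infty\iff\sum_j(2^j\delta_{t_j})^\theta=\infty .\tag{4}$$

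**Part (a).** Call $t$ *good* if some optimal arm is admitted in every round of $[t,2t)$.

Apply Lemma 3.3 with $d_j=\delta_{t_j}$. Take a large $j$ that it provides, and let $t=t_{j-1}$. Then $T_*(t-1)\ge R_*(t-1)\ge4^{j-2}$. Also $m_{2t}\le2m_t<4^j$, so $\delta_s\ge d_j$ for $s\le2t$. Hence $a^*$ is admitted throughout $[t,2t)$, and there are almost surely arbitrarily large good times.

Now let $t\ge\tau$ be good and sufficiently large. At least half of the rounds in $[t,2t)$ are greedy, and each of them plays an optimal arm. So some optimal arm has at least $t/(2|A|)$ samples by round $2t$. By the law of the iterated logarithm, its average cost is from then on at most $C+K\sqrt{(\ln\ln t)/t}$. By (2), this is at most $C+\delta_{4t}$. Thus $2t$ is good, and (a) follows by induction.

**Part (b).** Put
$$d_j=\max\{\delta_{t_j},8^{-j/2}\},\qquad M_j=4^{j+2},\qquad n_j=\lfloor d_j^{-2}\rfloor .$$
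The sequence $d_j$ is nonincreasing, $n_j\le M_j^{3/2}$, and $\sum_j(2^jd_j)^\theta<\infty$ by (4). Call an index $n$ *$j$-bad* if $S_n\not\le d_jn$. A $j$-bad index is also $(j+1)$-bad.

*Step 1: barriers.* By the central limit theorem there is an $l$ with $\Pr\{S_l\ge1\}>0$. Take a large $j_0$ with $d_{j_0}<1/l$, and set $\nu_{j_0}=l\,t_{j_0}$. The event $\Omega_1=\{S_{\nu_{j_0}}\ge t_{j_0}\}$ has positive probability. We condition on it in Steps 1 and 2.

For $j\ge j_0$, let $\nu_{j+1}$ be the $(M_j+1)$th $j$-bad index after $\nu_j$, and let $N_j=\nu_{j+1}-\nu_j$. Let $F_j$ be the event that $N_i\le n_i$ for all $j_0\le i<j$. On $F_j$ the stopping time $\nu_j$ is finite and $j$-bad. There we define
$$z_j=S_{\nu_j}-d_j\nu_j,\qquad y_j=1+|z_j^-|/\sqrt{M_j},$$
where $z^-$ is the coordinatewise negative part. Note that $y_{j_0}=1$.

Let $q=\max\{1,\theta-\tfrac12\}$, and let $\Pr_j$ denote probability given the walk up to $\nu_j$. On $F_j$, Lemma 3.2(ii) gives
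$$\Pr\nolimits_j\{N_j>n\}\le Ky_j^q(M_j/n)^{\theta/2}\qquad(1\le n\le n_j).\tag{5}$$
With $N_j'=\min\{N_j,n_j\}$ and $\zeta_j=\sqrt{N_j'/M_j}$, it follows that
$$\Pr\nolimits_j\{\zeta_j>v\}\le Ky_j^qv^{-\theta}\qquad(v\ge1).\tag{6}$$

*Step 2: a moment recursion.* We claim that $E[y_j^q;F_j]\le K$, uniformly in $j$ and $j_0$.

If $r=1$, then $y_j=1$ because $\nu_j$ is $j$-bad. Let $r\ge2$, so that $1\le q<\theta$. We have $d_{j+1}\le d_j$, $\sqrt{M_{j+1}}=2\sqrt{M_j}$ and $d_jN_j'\le\sqrt{N_j'}$. Hence, on $F_{j+1}$,
$$y_{j+1}\le1+\tfrac12y_j+\zeta_j+|S_{\nu_j+N_j'}-S_{\nu_j}|/\sqrt{M_j}.$$
By (6), the conditional $L^q$ norm of $\zeta_j$ is at most $Ky_j^{q/\theta}$. The steps of $S$ are bounded, so the Burkholder–Davis–Gundy inequality gives the same bound for the last term.

Since $q/\theta<1$, the conditional $L^q$ norm of $y_{j+1}\mathbf 1_{F_{j+1}}$ is at most $\frac34y_j+K$ on $F_j$. Therefore
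$$\|y_{j+1}\mathbf 1_{F_{j+1}}\|_q\le\tfrac34\|y_j\mathbf 1_{F_j}\|_q+K,$$
which proves the claim.

Taking $n=n_j$ in (5) now gives $\Pr(F_j\setminus F_{j+1})\le K(2^jd_j)^\theta$. So $F=\bigcap_jF_j$ has probability at least $1/2$ if $j_0$ is large. Moreover, (6) gives $E[\zeta_j^{1/2};F_j]\le K$. By subadditivity of $x^{1/4}$,
$$E[(\nu_j-\nu_{j_0})^{1/4};F]\le K\sum_{i<j}M_i^{1/4}\le K4^{j/4}.\tag{7}$$

*Step 3: the strategy does not pass the barriers.* Let $\Omega_2$ be the event that

- $R_*(t)\le2m_t$ for all $t\ge t_{j_0}$, and
- $R_b(t_{j_0}-1)\ge1$ and $\bar Y_{b,n}\le C$ for all $n\ge R_b(t_{j_0}-1)$.

It is independent of $S$ and has positive probability for large $j_0$. Thus $\Omega=\Omega_1\cap F\cap\Omega_2$ has positive probability. On $\Omega$ we have $b\in A_t$ for all $t\ge t_{j_0}$.

We show by induction that $T_*(t_j-1)\le\nu_j$ on $\Omega$. This is clear for $j=j_0$. Suppose that it holds for $j$ but fails for $j+1$. Then for each $n\in(\nu_j,\nu_{j+1}]$, the $(n+1)$th play of $a^*$ occurs in a round $t\in[t_j,t_{j+1})$, where $\delta_t\le d_j$. If $n$ is $j$-bad, then $a^*\notin A_t$ and $A_t\ne\emptyset$, so this play is exploratory. Hence $R_*(t_{j+1}-1)>M_j$. This contradicts $R_*(t_{j+1}-1)<2\cdot4^{j+1}$.

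Thus on $\Omega$, for $t_j\le t<t_{j+1}$, we have $T_*(t)\le\nu_{j+1}$ and $m_t\ge4^j$. The moment bound follows from (7). Since $m_t=o(t)$ and $T_*(t)/t\le(T_*(t)/t)^{1/4}$, we obtain $E[T_*(t)/t;\Omega]\to0$. This gives the last assertion. ∎

With one constraint $\theta=1$, so the test does not depend on the problem.

**Corollary 3.1.** *Let $J=1$ and $|A|\ge2$, and assume (2). The strategy is asymptotically optimal for every problem, including those with tied rewards and equality constraints, if and only if*
$$\sum_t\frac{\epsilon_t\delta_t}{\sqrt{\epsilon_1+\dots+\epsilon_t}}=\infty.$$

We now turn to the strategy without tolerance.

**Theorem 3.2.** *Let $\delta_t\equiv0$ and let the problem be critical.*

*(a) We have $\Pr\{I_t=a^*\}\to0$.*

*(b) If $r=1$ and $m_t\ge16\Delta^{-2}\ln t$ for all large $t$, then*
$$\Pr\{I_t=a^*\}\sim\frac1\pi\sum_{s<t}\frac{p_s}{\sqrt{m_s(t-s)}},$$
*and both sides are of order $\sqrt{m_t/t}$.*

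The right side does not involve the distributions, not even the variance of the cost.

The proof uses a classical fact. For a bounded centered walk $S$ on $\mathbb R$ with step variance $\sigma^2>0$, let $H(z)=\min\{n:S_n>z\}$ and $h(z)=E[S_{H(z)}]$. Then
$$\Pr\{H(z)>n\}\sim\sqrt{2/\pi}\;\frac{h(z)}{\sigma\sqrt n}\qquad\text{uniformly in }z\in[0,1].\tag{8}$$
The case $z=0$ is in [17, XII.7 and XVIII.5]. Uniform versions are in [18], but they exclude some lattice cases, so we recall the reduction.

The time $H(z)$ is a sum of $N(z)$ gaps between strict ascending ladder epochs, where $N(z)\le N(1)$ is a stopping time with a geometric tail. Outside an event of probability $o(n^{-1/2})$, there are at most $\ln^2n$ gaps and at most one of them exceeds $n^{3/4}$. The probability that some gap exceeds $n(1+o(1))$ is asymptotic to $E[N(z)]\Pr\{H(0)>n\}$, uniformly in $z$. Finally, Wald's identity gives $h(z)=E[N(z)]h(0)$.

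*Proof of Theorem 3.2.* Put $Z_t=S_{T_*(t-1)}$. Call round $t$ *open* if $Z_t\le0$ and *closed* otherwise. A *spell* is a maximal run of open rounds. Every spell ends, because each coordinate of $S$ oscillates and $T_*(t)\to\infty$. From round $\tau$ on, Greedy Selection plays $a^*$ exactly in the open rounds, so
$$|\Pr\{I_t=a^*\}-\Pr\{Z_t\le0\}|\le\epsilon_t+\Pr\{\tau>t\}.\tag{9}$$

*Step 1: recent spells.* Fix $u<t$, and let $B$ be the event that a spell begins in $(u,t]$. We show that
$$\Pr(\{Z_t\le0\}\cap B)\le K\sqrt{\epsilon_u}\,\bigl(\Pr(B)+\Pr\{\tau>u\}\bigr)^{1/3}+\Pr\{\tau>u\}.\tag{10}$$
Modify the process so that, from round $u$ on, Greedy Selection plays $a^*$ exactly in the open rounds. This does not change $Z$ on $\{\tau\le u\}$. It therefore suffices to prove the bound $K\sqrt{\epsilon_u}\Pr(B)^{1/3}$ for the modified process.

Condition on which rounds are exploratory and on the arms drawn in them. For $s\in[u,t)$, let $B_s$ be the event that round $s$ is closed and round $s+1$ is open. This requires an exploratory play of $a^*$ in round $s$, so consider only such $s$. Let $e_s\ge1$ count the exploratory plays of $a^*$ in $[s,t)$, and let $g_s$ be $e_s$ plus the number of greedy rounds in $[s,t)$. Given the past up to round $s+1$, two bounds hold on $B_s$.

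First, some coordinate of $Z_{s+1}$ exceeds $-1$. To reach round $t$, the spell must survive $g_s-1$ plays. By (8), this has probability at most $K/\sqrt{g_s}$.

Second, with probability at least $1/(K\sqrt{e_s})$, none of $B_{s+1},\dots,B_{t-1}$ occurs. Indeed, at the next closed round choose a positive coordinate of $Z$. It suffices that the partial sums of its next $e_s$ increments are all nonnegative, and (8) applies to the negated coordinate.

Together these give
$$\Pr\{B_s\text{ occurs and its spell reaches }t\}\le K\sqrt{e_s/g_s}\;\Pr\{B_s\text{ is the last of }B_u,\dots,B_{t-1}\text{ to occur}\}.$$
The events on the right partition $B$. Moreover, $e_s/g_s$ is at most the fraction of exploratory rounds in $[s,t)$. Let $\Xi$ be the maximum of this fraction over $s\in[u,t)$. Summing over $s$ and removing the conditioning, we get
$$\Pr(\{Z_t\le0\}\cap B)\le KE[\sqrt\Xi;B].$$
The exploration indicators are dominated by i.i.d. Bernoulli$(\epsilon_u)$ variables, whose averages form a reverse martingale. Thus $\Pr\{\Xi>x\}\le\epsilon_u/x$ and $E[\Xi^{3/4}]\le4\epsilon_u^{3/4}$. Hölder's inequality yields (10).

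For fixed $u$, the probability that all rounds of $[u,t]$ are open tends to zero. So (10) gives
$$\limsup_t\Pr\{Z_t\le0\}\le K\sqrt{\epsilon_u}+\Pr\{\tau>u\}.$$
Letting $u\to\infty$ and using (9) proves (a).

*Step 2: a weighted count of spells.* Assume now the hypotheses of (b), and let $\sigma^2$ be the variance of $S_1$. Define
$$\ell_s=E[h(-Z_s);\ \text{a spell begins in round }s].$$
We show that
$$\sum_{s\le t}\ell_s\sim\sigma\sqrt{2m_t/\pi}.\tag{11}$$
The left side equals $E[\Lambda_t]$, where $\Lambda_t$ is the total increment of $Z$ over the spells that begin by round $t$, each followed to its end.

Write $Z_t=U_t-V_t$, where $U$ collects the increments made in open rounds and $-V$ those made in closed rounds. Let $V^{(i)}$ be the value of $V$ during the $i$th spell, and $U^{(i)}$ the value of $U$ just after it. Then $0<U^{(i)}-V^{(i)}\le1$. In the closed rounds that follow, $V<U^{(i)}$, and then $V^{(i+1)}\ge U^{(i)}$. If the $i$th spell is the last to begin by round $t$, then $\Lambda_t=U^{(i)}$. Therefore
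$$0<\Lambda_t-\max_{s\le t}V_s\le1.$$

The successive increments of $V$ form a walk $\hat S$ with the law of $-S$. We have $\max_{s\le t}V_s=\max_{l\le k_t}\hat S_l$, where $k_t$ counts the plays of $a^*$ in closed rounds before $t$. Also,
$$E|k_t-R_*(t-1)|\le\sum_{s<t}p_s\Pr\{Z_s\le0\}+E\,\#\{s:A_s=\emptyset\}.$$
The first term is $o(m_t)$ by Step 1. The second is finite. Indeed, a round with $A_s=\emptyset$ plays $b$ with probability $1/|A|$. The number of such plays is at most $1+\#\{n:\bar Y_{b,n}\not\le C\}$, which has finite mean by Hoeffding's inequality.

Hence $k_t/m_t\to1$ in $L^1$. By Donsker's theorem, $\max_{s\le t}V_s/\sqrt{m_t}$ converges in law to the absolute value of an $N(0,\sigma^2)$ variable. Doob's inequality bounds its second moment by $4\sigma^2E[k_t]/m_t$, so the means converge as well. This proves (11).

*Step 3: old spells.* Put $\omega_t=\sqrt{m_t/t}$. Chernoff's bound for the $R_a$ and Hoeffding's inequality give $\Pr\{\tau>s\}\le Ke^{-\Delta^2m_s/8}$. Hence $\Pr\{\tau>\sqrt t\}=O(1/t)$. By Markov's inequality, the probability of more than $t\sqrt{\omega_t}$ exploratory rounds up to $t$ is $O(\omega_t^{3/2})$. Both probabilities are $o(\omega_t)$.

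Fix $\eta\in(0,1/4)$ and let $u=\lceil(1-\eta)t\rceil$. Consider a spell that begins in round $s\le u$. Given the past, its number of plays of $a^*$ has the law of $H(-Z_s)$. If this number exceeds $t-s$, the spell contains round $t$. Conversely, outside the two exceptional events just bounded, a spell that contains round $t$ has more than $t-s-\sqrt t-t\sqrt{\omega_t}$ such plays. At most one spell contains round $t$, so (8) gives
$$\Pr(\{Z_t\le0\}\setminus B)=(1+o(1))\frac{\sqrt{2/\pi}}{\sigma}\sum_{s\le u}\frac{\ell_s}{\sqrt{t-s}}+o(\omega_t).$$
The weights $(t-s)^{-1/2}$ are monotone and of order $t^{-1/2}$ for $s\le u$. We have (11) and $\sum_{s\le t}p_s/\sqrt{m_s}\sim2\sqrt{m_t}$. Summation by parts therefore yields
$$\Pr(\{Z_t\le0\}\setminus B)=\frac1\pi\sum_{s\le u}\frac{p_s}{\sqrt{m_s(t-s)}}+o(\omega_t).\tag{12}$$
This sum is of order $\omega_t$. Since $p_u\le m_u/u$, the omitted terms $u<s<t$ total at most $K\sqrt\eta\,\omega_t$.

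On $B$, the walk $\hat S$ reaches a new maximum at a step in $(k_u,k_t]$. Since $m_u\ge(1-\eta)m_t$, Donsker's theorem bounds $\limsup_t\Pr(B)$ by the probability that a Brownian motion on $[0,1+\eta]$ attains its maximum after time $1-2\eta$. This probability, say $f(\eta)$, tends to zero with $\eta$. Since $\epsilon_u\le K\omega_t^2$, (10) gives
$$\Pr(\{Z_t\le0\}\cap B)\le\bigl(Kf(\eta)^{1/3}+o(1)\bigr)\omega_t .$$
The error in (9) is $o(\omega_t)$. Combining these estimates with (12) and letting $\eta\to0$ proves (b). ∎

We apply both theorems to the example sequence of [1].

**Corollary 3.2.** *Let $\epsilon_t=\min\{1,k/t\}$ with $k>0$, and let the problem be critical.*

*(a) If $\delta_t=(\ln t)^{-1/2}(\ln\ln t)^{-\gamma}$ for large $t$, the strategy is asymptotically optimal if and only if $\gamma\le1/\theta$.*

*(b) No tolerance $\delta_t=O(t^{-\beta})$ with $\beta>0$ makes it asymptotically optimal.*

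*(c) If $\delta_t\equiv0$, $r=1$ and $k>16|A|/\Delta^2$, then*
$$\Pr\{I_t=a^*\}\sim\frac2\pi\sqrt{\frac{k\ln t}{|A|\,t}} .$$

*Proof.* Here $m_t\sim(k/|A|)\ln t$. In (a), condition (2) holds and the terms of $\Theta$ are of order $1/(t\ln t\,(\ln\ln t)^{\gamma\theta})$. In (b), $\Theta<\infty$. In (c), for each fixed $\eta>0$ the terms with $s>\eta t$ in Theorem 3.2(b) total $O((t\ln t)^{-1/2})$. The sum is therefore asymptotic to $2\sqrt{m_t/t}$. ∎

The threshold for $\gamma$ is $1$ with one active constraint, $1/r$ with $r$ uncorrelated ones, and $\arccos(-\rho)/\pi$ with two of correlation $\rho$. So a tolerance that works for every problem with one constraint can fail when a second is added.

## IV. Concluding Remark

Condition (2) is used only in Theorem 3.1(a), and it cannot simply be deleted there. To see this, fix a critical problem and note that the proof of Theorem 3.2(a) only needs $\delta_t=0$ for large $t$. Given positive $\delta_1,\dots,\delta_u$, continue with zeros until a round $v$ in which $\Pr\{I_v=a^*\}<1/4$. Replacing these zeros by a sufficiently small positive constant keeps that probability below $1/2$. Hold this constant until $\Theta$ has gained $1$, and repeat. The resulting tolerance has $\Theta=\infty$ but is not asymptotically optimal.

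Two cases are not settled here. One is a singular covariance matrix, which arises for instance when an equality constraint is written as two inequalities. The other is the exact rate in Theorem 3.2 when $r\ge2$.
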